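# Limits of Preprocessing for Clause-Induced Sub-Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szeider (2011) showed that, unless NP ⊆ coNP/poly, SAT parameterized by backdoor size has no polynomial kernel for any sub-solver. For 3SAT he showed this for Horn and 2CNF. We ask which sub-solvers give 3SAT a polynomial kernel, and answer the question for all sub-solvers closed under clause deletion and variable-disjoint union. The answer depends on one number $w$, determined by the minimally unsatisfiable formulas that the sub-solver accepts. If $w$ is finite, then 3SAT with a backdoor of size $k$ is equivalent to $w$SAT on $k$ variables, and bounded resolution gives a kernel with $O(k^w)$ clauses. Unless NP ⊆ coNP/poly, this degree is optimal, and there is no polynomial kernel when $w$ is infinite. Under the Strong Exponential Time Hypothesis, the same criterion decides whether the base of the running time $2^k$ can be lowered. The results extend to every clause length $q\ge3$. Without closure under union, the kernel and time bounds hold for all but at most one $q$, and this exception can occur.

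*Keywords:* Kernelization, Satisfiability, Backdoors, Minimal Unsatisfiability, Resolution.

## 1 Introduction

SAT solvers often succeed on formulas far too large for exhaustive search. One explanation is that these formulas have small *backdoors*: after a few key variables are assigned, a polynomial-time *sub-solver* decides the rest (Williams, Gomes, and Selman, 2003). Solvers also simplify their input before searching. Kernelization connects the two observations. It asks whether a formula with a backdoor of size $k$ can be reduced in polynomial time to size polynomial in $k$.

The closest earlier results are the following. The kernel lower bounds among them assume NP ⊄ coNP/poly.

- Szeider (2011) excluded polynomial kernels for every sub-solver when clauses have unbounded length. He noted that this argument fails for 3CNF formulas, and treated Horn and 2CNF by a separate construction with implication chains. The journal version (Gaspers and Szeider, 2014) covers the same two classes.
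- Lampis (2024) studied, for several particular classes, whether a backdoor can be evaluated faster than by trying all $2^k$ assignments. For modulators to bounded treedepth, he eliminates the other variables by resolution.
- For graph coloring with a modulator, Jansen and Kratsch (2013) derived upper and lower kernel bounds from minimal no-instances of list coloring. The bounds do not match in general.
- For Vertex Cover, Hols, Kratsch, and Pieterse (2022) showed that on union-closed classes, bounded minimal blocking sets are necessary for a polynomial kernel but not sufficient. Bougeret, Jansen, and Sau (2022) obtained a dichotomy for minor-closed classes.

To our knowledge, no such classification has been proposed for satisfiability. Which sub-solvers give 3SAT a polynomial kernel, and of what degree?

**Results.** The *slack* of a 3CNF formula $M$ is $\sum_{C\in M}(3-|C|)$, the number of unused places in its clauses. Consider a sub-solver closed under clause deletion and variable-disjoint union. Let $w$ be the supremum of the slacks of the minimally unsatisfiable 3CNF formulas it accepts.

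If $w$ is finite, then 3SAT with a backdoor of size $k$ and $w$SAT on $k$ variables reduce to each other in polynomial time. If $w$ is infinite, then $d$SAT on $k$ variables reduces to the backdoor problem for every $d$. These reductions are unconditional. Under the standard assumptions, they determine the optimal kernel degree and whether the base $2$ of the running time can be lowered (Theorem 5). For example, we obtain the following values (Theorem 6).

| Base class | $w$ for 3SAT |
|---|---|
| Clustering formulas | $4$ |
| Components with at most $m$ clauses | $m+2$ |
| Treedepth at most $h$ | $2^h+2$ |
| Horn, 2CNF, renamable Horn, forests | $\infty$ |

One procedure attains all these degrees: it adds resolvents with at most $w$ literals and keeps the clauses over the backdoor. For these sub-solvers, no other preprocessing achieves a smaller degree unless NP ⊆ coNP/poly.

The theory extends to clauses of length $q\geq 3$. If we assume only closure under clause deletion, the kernel and time bounds hold for all $q$ except at most one threshold value. Below the threshold, the optimal degree is reached without knowing the backdoor (Theorem 8).

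Finally, we construct arbitrarily large minimally unsatisfiable formulas whose slack stays bounded under assignment and clause deletion. They show that a polynomial kernel can exist although the minimal no-instances have unbounded size. They also show that the exception at the threshold is real (Theorem 9).

## 2 Formal Background

A *clause* is a set of literals without a complementary pair, and $\Box$ is the empty clause. A *formula* is a finite set of clauses. It is a *$q$CNF formula* if each clause has at most $q$ literals. For a partial assignment $\rho$, we obtain $F[\rho]$ by deleting the satisfied clauses and the false literals. Treewidth and treedepth refer to the graph on $\mathrm{var}(F)$ in which variables are adjacent if they share a clause.

We identify a *sub-solver* with the class $\mathcal C$ of formulas it decides, and require the following.

1. Membership in $\mathcal C$, and satisfiability of its members, are decidable in polynomial time.
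2. $\mathcal C$ contains $\emptyset$ and $\{\Box\}$.
3. $F\in\mathcal C$ implies $F[\rho]\in\mathcal C$.
4. Membership does not depend on the names of variables.

Following Gaspers and Szeider (2012), $\mathcal C$ is *clause-induced* if it is closed under subsets. It is *union-closed* if it is closed under variable-disjoint unions.

A set $B$ of variables is a (strong) *$\mathcal C$-backdoor* of $F$ if $F[\tau]\in\mathcal C$ for all $\tau:B\to\{0,1\}$. For fixed $\mathcal C$ and $q\ge3$ we study the following problem.

> **$q$SAT($\mathcal C$-backdoor)**
>
> *Instance:* A $q$CNF formula $F$ and a set $B$, promised to be a $\mathcal C$-backdoor of $F$.
>
> *Parameter:* $k=|B|$.
>
> *Question:* Does $F$ have a satisfying assignment?

We write $d$SAT(vars) for satisfiability of $d$CNF formulas parameterized by the number of variables, and SAT(vars) if the clause length is unrestricted. A *kernel* is an equivalent instance of the same problem, computed in polynomial time, whose size is bounded in terms of the parameter. Hidden constants may depend on $\mathcal C$ and $q$.

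## 3 Tools for Upper and Lower Bounds

Our kernel lower bounds rest on the following result.

**Theorem 1** (Dell and van Melkebeek, 2014). *Let $d\ge3$ and $\varepsilon>0$. Unless NP ⊆ coNP/poly, there is no polynomial-time reduction from $d$SAT on $n$ variables to any problem whose output has $O(n^{d-\varepsilon})$ bits.*

Fomin and Golovach (2026) have obtained lower bounds of this kind from NP ≠ coNP. Our reductions are deterministic, so they inherit any weakening of the assumption in Theorem 1.

For fixed $d\geq 3$, $d$SAT can be solved in time $O((2-1/d)^n)$ (Moser and Scheder, 2011). The Strong Exponential Time Hypothesis (SETH) states that no $\varepsilon>0$ allows time $O((2-\varepsilon)^n)$ for all $d$ (Impagliazzo and Paturi, 2001).

We use the Sunflower Lemma (Erdős and Rado, 1960) in this form: for all $c$ and $s$, every sufficiently long sequence of sets of size at most $c$ has $s$ terms whose pairwise intersections are all equal.

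The last tool is needed only in Section 8.

**Theorem 2** (Arnborg, Lagergren, and Seese, 1991). *Fix a monadic second-order formula $\varphi(X,Y)$ and a bound on the treewidth. Given a labeled graph within this bound and integers $i,j$, one can decide in polynomial time whether $\varphi(X,Y)$ holds for some sets with $|X|=i$ and $|Y|=j$.*

## 4 Unsatisfiable Cores

A *core* is an unsatisfiable formula whose proper subsets are satisfiable. Every unsatisfiable formula contains a core. Cores are *connected*: they have no partition into two nonempty variable-disjoint parts.

A *minor* of $F$ is a subset of some $F[\rho]$, and a *core minor* is a minor that is a core. The minor relation is transitive, and clause-induced sub-solvers are closed under minors. The *slack* of a $q$CNF formula is
$$\mathrm{sl}_q(M)=\sum_{C\in M}(q-|C|).$$

We need three elementary facts. The second is the usual splitting argument for cores.

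**(F1)** *If $F$ is a $q$CNF formula and $M\subseteq F[\rho]$, then $M\subseteq F[\rho']$ for a restriction $\rho'$ of $\rho$ to at most $\mathrm{sl}_q(M)$ variables.*

For each $C\in M$, choose a clause of $F$ that reduces to $C$, which we call its *preimage*. It loses at most $q-|C|$ literals. Restrict $\rho$ to the variables of the lost literals.

**(F2)** *Let $M$ be a core and $X$ a set of variables. If $M_\sigma\subseteq M[\sigma]$ is a core for each $\sigma:X\to\{0,1\}$, then $|M|\le\sum_\sigma|M_\sigma|$.*

The preimages of the clauses of all $M_\sigma$ form an unsatisfiable subset of $M$, which must be $M$ itself.

**(F3)** *A core with more than $m\ge1$ clauses has a core minor $M$ with $m<|M|\le2m$.*

Among the core minors with more than $m$ clauses, choose $M$ with the fewest variables. Apply (F2) to one of its variables.

We call a core *repeatable* for $\mathcal C$ if every subset of every variable-disjoint union of copies of it belongs to $\mathcal C$. We define
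$$w_q(\mathcal C)=\sup\{\mathrm{sl}_q(M): M\text{ is a repeatable $q$CNF core}\}.$$
Since $\{\Box\}$ is repeatable, $w_q(\mathcal C)\ge q$. If $\mathcal C$ is clause-induced and union-closed, the repeatable cores are exactly the cores in $\mathcal C$.

The next reduction uses one copy of a minimal no-instance for each clause, a pattern taken from Jansen and Kratsch (2013) and Hols, Kratsch, and Pieterse (2022).

**Theorem 3.** *For every sub-solver $\mathcal C$ and positive integer $d\le w_q(\mathcal C)$, there is a polynomial-time reduction from $d$SAT(vars) to $q$SAT($\mathcal C$-backdoor) that preserves the parameter.*

*Proof.* Fix a repeatable $q$CNF core $M$ of slack at least $d$. Let $H$ be a $d$CNF formula and $B=\mathrm{var}(H)$.

For each $K\in H$, take a copy $M_K$ of $M$ on new variables. Partition $K$ into possibly empty sets $K_C$, for $C\in M_K$, with $|K_C|\le q-|C|$. Let $F$ consist of all clauses $C\cup K_C$. This is a $q$CNF formula.

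For an assignment $\tau$ to $B$, the formula $F[\tau]$ is a subset of $\bigcup_K M_K$. Hence $B$ is a $\mathcal C$-backdoor. Moreover, $F[\tau]$ contains all of $M_K$ exactly when $\tau$ falsifies $K$. The $M_K$ are variable-disjoint cores, so $F[\tau]$ is satisfiable if and only if $\tau$ satisfies $H$. ∎

## 5 Bounded Resolution

Let $\mathrm{Res}_w(F)$ be the smallest set that contains $F$ and is closed under adding resolvents with at most $w$ literals. For fixed $w$ it can be computed in polynomial time.

We call a $q$CNF formula *$w$-tight* if all its core minors have slack at most $w$. The next proof follows the game view of resolution width (Atserias and Dalmau, 2008), in which one queries variables and forgets their values. The point is that slack limits how many values must be remembered, however large the core is.

**Theorem 4.** *Let $F$ be a $q$CNF formula and $w\ge q$. If $F[\rho]$ contains a $w$-tight core $M$, then $\rho$ falsifies a clause of $\mathrm{Res}_w(F)$.*

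*Proof.* We use induction on $|\mathrm{var}(M)|$. By (F1) we may assume that $\rho$ assigns at most $w$ variables. If $M$ has no variables, then $M=\{\Box\}$ and $\rho$ falsifies a clause of $F$.

Otherwise choose $x\in\mathrm{var}(M)$. For $b\in\{0,1\}$, let $\rho_b$ extend $\rho$ by $x=b$. The formula $M[x=b]\subseteq F[\rho_b]$ contains a core, which is $w$-tight and has fewer variables than $M$. By induction, $\rho_b$ falsifies some $K_b\in\mathrm{Res}_w(F)$.

If $x$ does not occur in one of $K_0,K_1$, then $\rho$ falsifies that clause. Otherwise $x\in K_0$ and $\neg x\in K_1$, and $\rho$ falsifies their resolvent. This resolvent has at most $w$ literals, because $\rho$ assigns at most $w$ variables. Hence it belongs to $\mathrm{Res}_w(F)$. ∎

We can now prove the classification.

**Theorem 5.** *Let $\mathcal C$ be a clause-induced, union-closed sub-solver, let $q\ge3$, and put $w=w_q(\mathcal C)$.*

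1. *If $w<\infty$, then $q$SAT($\mathcal C$-backdoor) and $w$SAT(vars) reduce to each other in polynomial time without increasing the parameter. The former has a kernel with $O(k^w)$ clauses and can be solved in time $(2-1/w)^k|F|^{O(1)}$. It has no kernel with $O(k^{w-\varepsilon})$ bits for any $\varepsilon>0$, unless NP ⊆ coNP/poly.*
2. *If $w=\infty$, then $q$SAT($\mathcal C$-backdoor) has no polynomial kernel unless NP ⊆ coNP/poly. It cannot be solved in time $(2-\varepsilon)^k|F|^{O(1)}$ for any $\varepsilon>0$, unless SETH fails.*

*Proof.* Theorem 3 gives the reduction from $w$SAT(vars). Together with Theorem 1 and SETH, it also gives all the lower bounds.

For the converse, let $w<\infty$ and let $(F,B)$ be an instance. Compute the $w$CNF formula
$$P=\{K\in\mathrm{Res}_w(F):\mathrm{var}(K)\subseteq B\}.$$
Let $\tau$ be an assignment to $B$. If $F[\tau]$ is satisfiable, then $\tau$ satisfies $P$, since resolution is sound. Otherwise $F[\tau]$ contains a core. All core minors of this core belong to $\mathcal C$, so it is $w$-tight. By Theorem 4, $\tau$ falsifies a clause of $\mathrm{Res}_w(F)$, and this clause lies in $P$.

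Thus $P$ and $F$ are equisatisfiable, which also gives the running time. For the kernel, split the $O(k^w)$ clauses of $P$ into clauses of length at most three, using new variables. Take all variables of the resulting formula as its backdoor. ∎

The proof also applies, with the same $w$, to backdoors into any class $\mathcal C'\supseteq\mathcal C$ whose unsatisfiable members each have an unsatisfiable subset in $\mathcal C$. Hence the degree is unchanged if we add empty clause detection (Dilkina, Gomes, and Sabharwal, 2014) or first eliminate pure literals.

## 6 Base Classes

A formula is *hitting* if any two of its clauses contain a complementary pair of literals. *Clustering formulas* are variable-disjoint unions of hitting formulas (Nishimura, Ragde, and Szeider, 2007). A formula is a *forest* if its incidence graph is acyclic. All classes in the next theorem are clause-induced, union-closed sub-solvers.

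**Theorem 6.** *For $q\ge3$ and $m,h\ge1$, the value of $w_q$ is*

1. *$\infty$ for Horn, 2CNF, renamable Horn, and forests;*
2. *$2^{q-1}$ for clustering formulas;*
3. *$(q-2)m+2$ for formulas whose components have at most $m$ clauses;*
4. *$(q-2)2^h+2$ for formulas of treedepth at most $h$.*

*Proof.* The *implication chain* $(x_0),(\neg x_0\vee x_1),\dots,(\neg x_{n-1}\vee x_n),(\neg x_n)$ is a core. If it has $m$ clauses, its slack is $(q-2)m+2$. It belongs to every class in (1), which proves that item.

For (2), a core $M$ in the class is connected, hence hitting. Every total assignment falsifies exactly one of its clauses, so $\sum_{C\in M}2^{-|C|}=1$. Since $i\le2^{i-1}$ for all integers $i\ge0$,
$$\mathrm{sl}_q(M)\le\sum_{C\in M}2^{q-|C|-1}=2^{q-1}.$$
The set of all clauses of length $q-1$ on $q-1$ variables attains the bound.

For (3), we show by induction that a core $M$ has at least $2(|M|-1)$ literal occurrences. This is clear if $M=\{\Box\}$ or if all clauses have at least two literals. Otherwise $M$ contains a unit clause $(\ell)$. No other clause contains $\ell$, and some clause contains its complement. Setting $\ell$ to true leaves a core with $|M|-1$ clauses and removes at least two occurrences, which completes the induction. Therefore $\mathrm{sl}_q(M)\le(q-2)|M|+2$. Implication chains and $\{\Box\}$ attain this bound.

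For (4), a core of treedepth at most $h$ has at most $2^h$ clauses. Indeed, a core of treedepth $0$ is $\{\Box\}$. Any other core is connected and so has a variable whose removal lowers the treedepth, and we apply (F2) to this variable. The upper bound now follows from (3). It is attained by the implication chain with $2^h$ clauses, whose graph is a path on $2^h-1$ vertices. ∎

## 7 Disjoint Unions

Without closure under union, a sub-solver may accept cores that are not repeatable. We show that such cores, when their size is bounded, cannot occur many times outside a backdoor. A formula *avoids* $B$ if it has no variable in $B$.

**Theorem 7.** *Let $\mathcal C$ be a clause-induced sub-solver, let $r$ be fixed, and let $\mathcal H$ be a set of non-repeatable $r$CNF cores of bounded size. There is a constant $p$ with the following property. If $B$ is a $\mathcal C$-backdoor of an $r$CNF formula $F$, then $F$ has at most $p$ pairwise variable-disjoint minors that belong to $\mathcal H$ and avoid $B$.*

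*Proof.* Up to the names of variables, $\mathcal H$ is finite. As $\mathcal C$ is clause-induced, there is a $t$ such that no union of $t$ variable-disjoint copies of a member of $\mathcal H$ belongs to $\mathcal C$.

Suppose that no $p$ works. Then suitable pairs $(F,B)$ have arbitrarily many variable-disjoint minors $M_i\subseteq F[\rho_i]$ that avoid $B$ and are copies of one member of $\mathcal H$. By (F1) we may assume that the sets $S_i=\mathrm{var}(M_i)\cup\mathrm{dom}(\rho_i)$ have size at most a constant $c$.

The Sunflower Lemma gives $c+t2^c$ indices whose sets $S_i$ pairwise intersect in the same set $Y$. At most $c$ of the corresponding $M_i$ have a variable in $Y$, and we discard them. Every remaining $\rho_i$ assigns all of $Y$, so we can keep $t$ of them that agree on $Y$.

The union $\rho$ of these $t$ assignments is well defined and assigns no variable of a kept $M_i$. Thus the union $U$ of the kept $M_i$ is a subset of $F[\rho]$. Since $U$ avoids $B$, this remains true when we extend $\rho$ to all of $B$. Hence $U$ is a minor of $F[\tau]$ for an assignment $\tau$ to $B$. So $U\in\mathcal C$, contrary to the choice of $t$. ∎

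The *threshold* of $\mathcal C$ is the least $r$ such that $\mathcal C$ contains arbitrarily large $r$CNF cores. It is $\infty$ if there is no such $r$.

**Theorem 8.** *Let $\mathcal C$ be a clause-induced sub-solver with threshold $r$, let $q\ge3$, and put $w=w_q(\mathcal C)$.*

1. *If $q<r$, then $w<\infty$, and a $q$CNF formula with a $\mathcal C$-backdoor of size $k$ can be transformed in polynomial time into an equisatisfiable $w$CNF formula. The output has at most $k+O(1)$ variables if the backdoor is given, and $O(k+1)$ variables if it is not.*
2. *If $q>r$, then $w=\infty$.*

*Consequently, the kernel and time bounds of Theorem 5 hold for every $q\ne r$.*

*Proof.* (1) Let $m$ bound the number of clauses of the $q$CNF cores in $\mathcal C$. Then $w\le qm$. Let $\mathcal H$ consist of all non-repeatable $q$CNF cores with at most $2m$ clauses, including those outside $\mathcal C$. Up to names this is a finite list, which we build into the algorithm. Each member has between $1$ and $2mq$ variables. Let $p$ be the constant from Theorem 7.

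Let $F$ be the input and $B$ its backdoor. Start with $X=B$ if $B$ is given, and with $X=\emptyset$ otherwise. While $F$ has a minor in $\mathcal H$ that avoids $X$, add the variables of this minor to $X$. We can find such a minor in polynomial time by trying all sets of at most $2m$ clauses and all partial assignments to their variables.

The chosen minors are variable-disjoint. At most $k$ of them meet $B$, and at most $p$ avoid it. So at the end $|X|\le k+2mqp$ if $B$ was given, and $|X|\le2mq(k+p)$ otherwise.

Now consider a core minor of $F$ that avoids $X$. If it had more than $m$ clauses, (F3) would give a core minor $M$ that avoids $X$ and has $m<|M|\le2m$. This $M$ would lie outside $\mathcal C$ and thus in $\mathcal H$, although the loop has stopped. So the core minor has at most $m$ clauses. It is not in $\mathcal H$, so it is repeatable and has slack at most $w$.

Therefore $F[\tau]$ is $w$-tight for every assignment $\tau$ to $X$. By Theorem 4, the clauses of $\mathrm{Res}_w(F)$ over $X$ form the required formula.

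(2) We show that for every $m\ge1$ some $r$CNF core $M$ with $m<|M|\le2m$ is repeatable. This suffices, since $q>r$ gives $\mathrm{sl}_q(M)\ge|M|$.

Suppose the claim fails for $m$. Let $\mathcal H$ be the set of all $r$CNF cores in this size range, and take $p$ from Theorem 7. Choose an $r$CNF core $N\in\mathcal C$ with more than $m2^{2mrp}$ clauses. The empty set is a backdoor of $N$. Hence a maximal variable-disjoint family of minors of $N$ from $\mathcal H$ uses a set $X$ of at most $2mrp$ variables.

By (F2), for some assignment $\sigma$ to $X$, the formula $N[\sigma]$ contains a core with more than $m$ clauses. By (F3), $N$ then has a minor in $\mathcal H$ that avoids $X$. This contradicts maximality.

The final assertion follows as in Theorem 5, because Theorem 3 holds for all sub-solvers. ∎

The classes in items (2)–(4) of Theorem 6 have infinite threshold. For instance, a 3CNF formula with an unknown clustering backdoor of size $k\geq 1$ can be reduced to $O(k^4)$ clauses, and this degree is optimal unless NP ⊆ coNP/poly.

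## 8 Rigid Chains

Away from the threshold, finite slack is equivalent to bounded core size. One might expect the same at the threshold, since assigning variables in a large core creates short clauses. We now build large cores in which such assignments leave only a bounded number of short clauses in any core.

Fix $q\ge3$ and put $s=q-1$. A *rigid link* from $x$ to $y$ has *inner variables* $a_1,\dots,a_s,e_1,\dots,e_s$, with indices modulo $s$. It consists of three groups of clauses.

1. The *entry clause* $(\neg x\vee a_1\vee\dots\vee a_s)$.
2. The *exit clause* $(\neg a_1\vee\dots\vee\neg a_s\vee y)$.
3. For each $j$ and each clause $E$ with $\mathrm{var}(E)=\{e_1,\dots,e_s\}$, the clause $\{\neg a_j\}\cup E$ if $e_j\in E$, and the clause $\{a_{j+1}\}\cup E$ if $\neg e_j\in E$.

The link has $\lambda=2+s2^s$ clauses. Each has exactly $q$ literals, including a positive and a negative one. The third group is equivalent to the cycle
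$$a_1\to e_1\to a_2\to\dots\to a_s\to e_s\to a_1.$$
It forces all inner variables to be equal, so the link implies $x\to y$. A *plain link* from $x$ to $y$ is the single clause $(\neg x\vee y)$.

A *chain* consists of the following *pieces*, in order: the clause $(x_0)$, a plain or rigid link from $x_{i-1}$ to $x_i$ for each $1\le i\le n$, and the clause $(\neg x_n)$. Every rigid link has its own inner variables.

A chain is unsatisfiable and has treewidth less than $2q$. Deleting a plain link or an entry clause makes it satisfiable. If the deleted clause belongs to the $i$th link, set $x_{i-1}$ and all earlier variables to $1$, and the others to $0$.

**Theorem 9.** *For every $q\ge3$ there are clause-induced sub-solvers $\mathcal C_1$ and $\mathcal C_2$ with the following properties.*

1. *$\mathcal C_1$ is union-closed and contains arbitrarily large $q$CNF cores, yet $q$SAT($\mathcal C_1$-backdoor) has a polynomial kernel. The problem $(q+1)$SAT($\mathcal C_1$-backdoor) has none unless NP ⊆ coNP/poly.*
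2. *$w_q(\mathcal C_2)$ is finite, yet $q$SAT($\mathcal C_2$-backdoor) has no polynomial kernel unless NP ⊆ coNP/poly.*

*Proof.* We first analyze a core $M\subseteq Z[\rho]$, where $Z$ is a chain. Let $G\subseteq Z$ consist of one preimage of each clause of $M$. No extension of $\rho$ satisfies $G$. Call a link *interior* if it lies strictly between the first and the last piece that meet $G$.

Consider an interior link from $x$ to $y$. Since $M$ is connected, both $x$ and $y$ occur in $M$, and each occurs in a clause of $G$ from this link. If the link is rigid, $G$ therefore contains its entry and exit clauses.

We claim that $\rho$ assigns no inner variable of an interior rigid link. As $M$ is a core, $\rho$ has total extensions $\alpha$ and $\beta$ that falsify, within $G$, only the entry clause and only the exit clause, respectively. Then $\alpha(a_j)=0$ and $\beta(a_j)=1$ for all $j$, so $\rho$ assigns no $a_j$.

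- Suppose $\alpha(e_j)=1$, and change $\alpha(a_j)$ to $1$. The entry clause becomes true. The exit clause stays true because $s\ge2$. Every other clause containing $\neg a_j$ also contains $e_j$. We have satisfied $G$ by an extension of $\rho$, which is impossible.
- Suppose $\beta(e_j)=0$, and change $\beta(a_{j+1})$ to $0$. The exit clause becomes true and the entry clause stays true. Every other clause containing $a_{j+1}$ also contains $\neg e_j$. This is again impossible.

Thus $\alpha(e_j)\ne\beta(e_j)$ for all $j$, which proves the claim.

It follows that interior rigid links contribute nothing to the slack of $M$. The first and the last piece contribute at most $2\lambda q$ together, and each interior plain link contributes at most $q$. Call a core *loose* if its slack exceeds $(2\lambda+1)q$. We have shown:

> (∗) Every loose core minor of a chain has at least two interior plain links.

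Among the $q$CNF formulas of treewidth less than $2q$, we define two classes.

- $\mathcal C_1$ consists of those with no loose core minor.
- $\mathcal C_2$ consists of those with no minor that, for some $t\ge1$, is a variable-disjoint union of $t$ loose cores and has at most $t^2$ clauses.

Both classes are closed under minors and changes of variable names, and both contain $\emptyset$ and $\{\Box\}$. Satisfiability is decidable in polynomial time because the treewidth is bounded.

For membership, first test the treewidth. Then consider the incidence graph with edges labeled by signs, which also has bounded treewidth. Let $\varphi(G,T)$ say that there is a partial assignment $\rho$ such that:

- no clause of $G$ is satisfied by $\rho$;
- each component of $G$, with connections through unassigned variables, is minimally unsatisfiable under $\rho$ and reduces to a loose core;
- $T\subseteq G$ contains exactly one clause of each component.

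This is a monadic second-order statement, since assignments are given by sets of variables and the slack is compared with a constant. The values of $(|G|,|T|)$ for which it holds determine membership in both classes. By Theorem 2, both classes are sub-solvers.

(1) Cores are connected, so $\mathcal C_1$ is union-closed. By definition $w_q(\mathcal C_1)$ is finite, and Theorem 5 gives a polynomial kernel. By (∗), $\mathcal C_1$ contains the chain with $n$ rigid links and no plain links, for every $n$. Every core inside this chain contains all $n$ entry clauses. Hence $\mathcal C_1$ has arbitrarily large $q$CNF cores. This gives $w_{q+1}(\mathcal C_1)=\infty$, and Theorem 5 applies again.

(2) A loose core $M$ is not repeatable for $\mathcal C_2$, as we see by taking $t=|M|$ copies. So $w_q(\mathcal C_2)$ is finite.

We reduce from SAT(vars). Let $H$ be a formula with $N\ge1$ literal occurrences. For each $K\in H$, take a chain $Z_K$ on new variables that has $|K|$ plain links, each followed by $N$ rigid links. Let $Z$ be the union of these chains.

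A loose core minor of $Z$ comes from one chain. By (∗), it uses two plain links and a clause from every link between them, so it has more than $N$ clauses. Variable-disjoint cores have different interior plain links. Hence a union of $t$ variable-disjoint loose core minors has $t\le N$ and more than $tN\ge t^2$ clauses. Therefore $Z\in\mathcal C_2$.

Obtain the $q$CNF formula $F$ from $Z$ by adding the literals of each $K$ to the plain links of $Z_K$, one literal per link. For an assignment $\tau$ to $\mathrm{var}(H)$ we have $F[\tau]\subseteq Z$, so $\mathrm{var}(H)$ is a $\mathcal C_2$-backdoor. The formula $F[\tau]$ is satisfiable exactly when every chain loses a plain link, that is, when $\tau$ satisfies $H$. The reduction preserves the parameter, and the lower bound follows from Theorem 1. ∎

## 9 Conclusion

For clause-induced, union-closed sub-solvers, slack determines how far preprocessing can shrink a $q$CNF formula with a small backdoor, assuming NP ⊄ coNP/poly. Bounded resolution attains the optimal degree. Without closure under union, the same bounds hold away from the threshold. Theorem 9 shows that slack cannot be replaced by core size, and that the threshold case without unions needs a different criterion, which we leave open.

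We also leave open the classification of sub-solvers that are not clause-induced. Unit propagation shows that $w_q$ is not the right measure there. It does not decide a formula consisting of one clause with two or more literals, so its repeatable cores have slack at most $2q-2$. Yet it evaluates the Tseitin encoding of a circuit once the inputs are assigned, so SAT(vars) reduces to its backdoor problem.
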